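# Green's function estimation from limited time samples and limited bits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Compressive convolution; Cross-correlation; Adaptive sampling; Communication lower bounds; Seismic interferometry

## Abstract

Random frequency sampling lets two seismic sensors estimate a Green's function while transmitting very little, but each sensor must still gather an unbroken record. We determine how far gathering and transmission can be reduced together. Suppose the records are jointly stationary and Gaussian, with power spectra bounded by one. Each sensor gathers $S$ time samples and sends one message of $C$ bits. The cross-correlation is required at $n\ge10$ lags, with error $\varepsilon\le1/6$ and failure probability $\beta\le1/10$. For sampling times fixed in advance, we show that

$$\min\{S,n\}\cdot\min\{S,C\}\gtrsim n\,\varepsilon^{-2}\log(n/\beta)$$

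is necessary and sufficient, up to constants. Our main result concerns sensors that choose their sampling times adaptively. For $\beta\le1/n$, the same condition remains necessary up to a factor $(1+\varepsilon^2\log n)^4$. We also show that finding a delay between two white records with polylogarithmically many bits requires $n/\mathrm{polylog}(n)$ samples at every fixed positive noise level. Without noise, about $\sqrt n$ adaptive samples are known to suffice.

## 1. Introduction

Ambient-noise interferometry recovers the Green's function between two receivers from the cross-correlation of their records [1]. For a battery-powered instrument with a slow link, both listening and reporting are expensive.

Jayne, Wakin and Snieder [2], building on the compressive matched filter [3], showed that reporting can be made very cheap. When the spectra are roughly flat, the number of random frequency samples need only be logarithmic in the number $n$ of lags. Each frequency sample is a sum over an entire segment, however, so the sensor must listen throughout that segment. Sparse rulers [4,5] make a different saving: each sensor gathers about $\sqrt n$ time samples and transmits all of them. We ask whether both savings are available at once.

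For an exact shifted copy of a random record, they are. Boyle et al. [6] use adaptive sampling, related to Pollard's kangaroo method [7], to find the shift from $\tilde O(\sqrt n)$ samples and $O(\log n)$ bits. Here $\tilde O$ hides logarithmic factors.

In this paper, we show that any fixed amount of noise rules this out. The product of the samples gathered and the bits transmitted must then be at least $n$ up to logarithmic factors, however the sampling times are chosen. We also extend the estimator of [2] to records with gaps. The extension attains the optimal tradeoff for fixed schedules up to constants, and the original estimator corresponds to one end of that tradeoff.

Several earlier results bear on the problem. Hadar et al. [8] determined the communication needed to estimate one correlation from unlimited samples. Weiss, Kochman and Wornell [9] estimate a noisy delay from logarithmically many bits, using complete records. Andoni et al. [10] find a noisy shift in sublinear time.

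The closest lower bounds concern the generic discrete logarithm, which is a noiseless shift problem. With $C$ bits of advice and $S$ adaptive queries, the tradeoff there is $CS^2\approx n$ [11]. Dinur, Keller and Marmor [12] used a Shearer-type inequality to bound the success probability of *nonadaptive* algorithms by $O((CS+S^2)/n)$. Our fixed-schedule bound uses the same kind of inequality. By [6], no argument that also applies without noise can give our adaptive bound. The new ingredient is a high-moment estimate for the probability that an adaptive algorithm reads a given sample, which we derive from the Schramm–Steif inequality [13].

Section 2 presents the estimator and the tradeoff. Section 3 gives the underlying results on time-of-arrival estimation. Section 4 works through two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Compressive cross-correlation with gaps

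### 2.1. Methodology and main results

Let $u^A[j]$ and $u^B[j]$, $j\in\mathbb Z$, be real, zero-mean, jointly stationary Gaussian records. We assume that both power spectral densities are at most one. Equivalently, for either record $u$ and all finitely supported coefficients,

$$\mathbb E\Big|\sum_j c_j u[j]\Big|^2\le\sum_j|c_j|^2. \tag{1}$$

The quantity to be estimated is

$$\Gamma(t)=\mathbb E\big[u^A[j]\,u^B[j+t]\big],\qquad t\in T=\{0,\dots,n-1\}.$$

Under the usual assumptions of interferometry, this is the time-symmetrized Green's function filtered by the source autocorrelation [1].

In a *scheme with budgets* $(S,C)$, each sensor gathers at most $S$ samples of its own record and sends one of at most $2^C$ messages to a central node. The node outputs an estimate $\tilde\Gamma$. All parties may share randomness, and computation is unrestricted. The samples may lie anywhere in an arbitrarily long finite window. If the record is split into segments, as in [2], then $S$ and $C$ are totals over the segments.

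A scheme has a *fixed schedule* if its sampling times depend only on the shared randomness. It is *adaptive* if each sampling time may also depend on the values that the sensor has already gathered. It is *$(\varepsilon,\beta)$-accurate* if

$$\mathbb P\Big\{\max_{t\in T}|\tilde\Gamma(t)-\Gamma(t)|>\varepsilon\Big\}\le\beta$$

for every pair of records as above.

Throughout, $n\ge10$, $0<\varepsilon\le1/6$, $0<\beta\le1/10$, and logarithms are natural. Define

$$\delta:=\frac{\min\{S,n\}}n,\qquad R:=\delta\cdot\min\{S,C\}. \tag{2}$$

Our estimator applies random frequency sampling along a two-level sparse ruler. Fix positive integers $q$ and $M$, and let $\ell$ be the smallest multiple of $M$ with $\ell\ge n/q^2$. For $a,b\in\{0,\dots,q-1\}$, the sensors gather

$$v_a[j]=u^A[q^2j-a]\quad(0\le j<\ell),\qquad w_b[j]=u^B[q^2j+qb]\quad(0\le j<2\ell).$$

Each $t\in T$ has a unique expansion $t=a+qb+q^2h$ with $0\le h<\ell$. For this expansion, $\mathbb E[v_a[j]w_b[j+h]]=\Gamma(t)$. Sequences that are not needed for any lag are omitted.

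Divide the grid $\{\pi j/\ell:0\le j<2\ell\}$ into $M$ groups of equal size. Draw $\omega_k$ uniformly from the $k$th group, independently for $k=1,\dots,M$, and put

$$\hat v_a[k]=\frac1{\sqrt\ell}\sum_jv_a[j]e^{-i\omega_kj},\qquad \hat w_b[k]=\frac1{\sqrt\ell}\sum_jw_b[j]e^{-i\omega_kj}.$$

Each real and imaginary part is rounded to a neighboring integer, independently and without bias. The sensors transmit the rounded values $V_a[k]$ and $W_b[k]$, and the central node forms

$$\tilde\Gamma(t):=\frac1M\,\mathrm{Re}\Big\{\sum_{k=1}^MV_a^*[k]\,W_b[k]\,e^{i\omega_kh}\Big\}. \tag{3}$$

For $q=1$, this is the estimator of [2] with stratified frequencies and rounding. Our first theorem is proved in Appendix A.

**Theorem 1.** *There is an absolute constant $c_1$ such that, if*

$$R\ge c_1\,\varepsilon^{-2}\log(n/\beta),$$

*then (3), for suitable $q$ and $M$, gives an $(\varepsilon,\beta)$-accurate fixed-schedule scheme with budgets $(S,C)$.*

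The second theorem, proved in Appendix C, shows that no fixed schedule does better.

**Theorem 2.** *There is an absolute constant $c_2>0$ such that every $(\varepsilon,\beta)$-accurate fixed-schedule scheme satisfies*

$$R\ge c_2\,\varepsilon^{-2}\log(n/\beta).$$

Our main result limits what adaptivity can add. It is deduced in Section 3.

**Theorem 3.** *There is an absolute constant $c_3>0$ such that every $(\varepsilon,\beta)$-accurate adaptive scheme satisfies*

$$R\ge c_3\,\frac{\varepsilon^{-2}\log(1/\beta)}{(1+\varepsilon^2\log n)^4}.$$

### 2.2. Insight into the tradeoff

Let $M_0=\varepsilon^{-2}\log(n/\beta)$, and suppose $M_0\ll n$. Theorems 1 and 2 say that, up to constants, the best fixed schedules lie on the curve

$$S\cdot C\asymp nM_0,\qquad \sqrt{nM_0}\lesssim S\lesssim n. \tag{4}$$

At one end is the method of [2], with $S\asymp n$ and $C\asymp M_0$. At the other is a sparse ruler, with $S\asymp C\asymp\sqrt{nM_0}$. Between them, gathering $q$ times fewer samples costs $q$ times more bits.

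If $\beta\le1/n$, then $\log(n/\beta)\le2\log(1/\beta)$. Theorem 3 then shows that adaptivity improves the product in (4) by a factor of at most $O((1+\varepsilon^2\log n)^4)$. If also $\varepsilon\le1/\sqrt{\log n}$, the estimator (3) is optimal up to constants among all adaptive schemes. This is the regime in which the arrivals to be resolved are weak relative to the ambient field.

## 3. Time-of-arrival estimation

The lower bounds already hold for a single arrival. Let $X$ and $Z$ be independent sequences of independent standard Gaussian variables, and let $\tau$ be independent of them and uniform on $T$. For $0<\rho<1$ and $\sigma=\sqrt{1-\rho^2}$, set

$$Y=\rho X+\sigma Z,\qquad u^A[j]=X_j,\qquad u^B[j]=Y_{j-\tau}. \tag{5}$$

Given $\tau$, both records are white and $\Gamma(t)=\rho\,\mathbf 1\{t=\tau\}$.

**Theorem 4.** *Fix $\rho_0\in(0,1)$. There is a constant $c_4$, depending only on $\rho_0$, such that for $0<\rho\le\rho_0$ the output $\tilde\tau$ of every adaptive scheme with budgets $(S,C)$ satisfies*

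$$\mathbb P\{\tilde\tau\ne\tau\}\ge\tfrac18\exp\big(-c_4\,\rho^2(1+\rho^2\log n)^4\,R\big). \tag{6}$$

*With $\delta C$ in place of $R$, the bound holds even if sensor $A$ gathers without limit and sensor $B$ is located at the central node and receives $A$'s message before sampling.*

To obtain Theorem 3, take $\rho=3\varepsilon\le1/2$. If $\tilde\Gamma$ is within $\varepsilon$ of $\Gamma$, its maximum is at $\tau$. The left side of (6) is therefore at most $\beta$. It remains to note that $\log(1/(8\beta))\ge\frac1{11}\log(1/\beta)$ for $\beta\le1/10$.

The difficulty in Theorem 4 is the following. Sensor $B$ does not know $\tau$, so it reads any given $Y_i$ with probability at most $\delta$. But this probability is an average over $X$, and sensor $A$ may know $X$. For a particular $X$, an adaptive rule could steer $B$ toward a few special positions whatever the delay, and $A$ could spend its message on those. The noiseless methods work in this way: paths that visit a common sample merge and stay together.

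The next theorem says that noise prevents such concentration for every algorithm.

**Theorem 5.** *Let $X,Z$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $Y=\rho X+\sigma Z$ with $0<\rho\le\rho_0<1$. A randomized algorithm adaptively reads a set $Q$ of coordinates of $Y$. Suppose that, for some $\delta>0$,*

$$\mathbb P\{i\in Q\}\le\delta\ \text{ for all }i,\qquad \mathbb E|Q|\le n\delta.$$

*Put $r_i(x)=\mathbb P\{i\in Q\mid X=x\}$. Then*

$$\mathbb P\Big\{\max_i r_i(X)>c_5(1+\rho^2\log n)^4\,\delta\Big\}\le\frac14,$$

*where $c_5\ge1$ depends only on $\rho_0$.*

The idea is that a position with unusually large $r_i(X)$ can be detected by running many copies of the algorithm, which together still read only a small part of $X$. The Schramm–Steif inequality then forces the powers of $r_i$ to have high Hermite degree. As a result, their norms must grow rapidly when the noise is reduced. They would become infinite before the noise reached zero, which is impossible for probabilities.

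Appendix B makes this argument precise. Appendix C deduces Theorem 4 by a version of the blowing-up method [14].

## 4. Examples

### 4.1. A polynomial reduction in listening time

Fix $\varepsilon$, take $\beta=1/n$, and let $S=\lceil n^\alpha\rceil$ for a fixed $\alpha\in(1/2,1]$. For large $n$, the shortest possible message under a fixed schedule has $\Theta(n^{1-\alpha}\log n)$ bits. An adaptive scheme needs $\Omega(n^{1-\alpha}/\log^3n)$ bits. Thus any polynomial saving in listening time turns the logarithmic transmission cost of [2] into a polynomial one.

### 4.2. One-bit records with and without noise

Ambient-noise records are often reduced to their signs [15]. Suppose that one sensor sees independent uniform bits, and the other sees a delayed copy in which each bit is flipped independently with probability $\eta$. We want to find the delay with probability $0.9$, using polylogarithmically many bits.

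If $\eta=0$, then $\tilde O(\sqrt n)$ adaptive samples suffice [6, Section 6.3.1].

If $0<\eta<1/2$, the bits have the law of the signs of the records (5) with $\rho=\cos(\pi\eta)$. A scheme for the bits is therefore a scheme for (5). For every fixed $\eta$ in this range, Theorem 4 gives

$$S\cdot C=\Omega_\eta\big(n/\log^4n\big).$$

The exponent of $n$ in the required number of samples therefore rises from at most $1/2$ to $1$ as soon as the flip rate is a positive constant.

## 5. Conclusion

For Gaussian records with bounded spectra, compressive cross-correlation extends to sensors that listen only part of the time, at a proportional cost in transmission. This cost is optimal up to constants for fixed schedules. For failure probability at most $1/n$, it is optimal up to a factor $O((1+\varepsilon^2\log n)^4)$ for adaptive schedules as well.

We have not determined the exact logarithmic factors for adaptive schedules at constant accuracy or constant failure probability. The lower bounds also do not cover repeated two-way exchanges between the sensors.

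## Appendix A. Proof of Theorem 1

We use the inequalities of Hoeffding and Bernstein [16], and write $c$ for positive absolute constants. Fix $t=a+qb+q^2h$. Let $\xi\in\mathbb R^{4M}$ list the real and imaginary parts of $\hat v_a$ and $\hat w_b$, and put

$$\Psi=\mathrm{Re}\sum_{k=1}^M\hat v_a^*[k]\,\hat w_b[k]\,e^{i\omega_kh}.$$

There are three sources of error.

*The records.* Condition on the frequencies. They are distinct grid points, so the sequences $(e^{-i\omega_kj})_{0\le j<2\ell}$ are orthogonal. By (1),

$$\mathbb E\Big|\sum_kz_k\hat w_b[k]\Big|^2\le2\|z\|_2^2\qquad(z\in\mathbb C^M),$$

and the same holds for $\hat v_a$. Hence the Gaussian vector $\xi$ has covariance at most $4I$.

Since $|\Psi|\le\|\xi\|_2^2/2$, both $\Psi$ and $\|\xi\|_2^2$ are distributed as weighted sums of $4M$ independent squared standard Gaussians, with weights of magnitude at most $4$. Bernstein's inequality gives

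$$\mathbb P\{|\Psi-\mathbb E[\Psi\mid\omega]|>\varepsilon M/3\}\le2e^{-c\varepsilon^2M},\qquad \mathbb P\{\|\xi\|_2^2>32M\}\le2e^{-cM}.$$

*The frequencies.* The quantity $\mathbb E[\Psi\mid\omega]$ is a sum of $M$ independent terms of magnitude at most $2$. Averaging a summand of $\Psi$ over the whole grid gives $\ell^{-1}\sum_{j<\ell}v_a[j]w_b[j+h]$, because $j+h<2\ell$. The groups have equal size, so $\mathbb E\Psi=M\Gamma(t)$. Hoeffding's inequality gives

$$\mathbb P\{|\mathbb E[\Psi\mid\omega]-M\Gamma(t)|>\varepsilon M/3\}\le2e^{-c\varepsilon^2M}.$$

*The rounding.* Given the records and frequencies, $M\tilde\Gamma(t)-\Psi$ is a sum of $M$ independent centered terms. The $k$th has magnitude at most $\sqrt2(|\hat v_a[k]|+|\hat w_b[k]|)+2$. When $\|\xi\|_2^2\le32M$, the squares of these bounds sum to at most $204M$. The rounding error then exceeds $\varepsilon M/3$ in magnitude with probability at most $2e^{-c\varepsilon^2M}$.

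Take $M=\lceil c_0\varepsilon^{-2}\log(n/\beta)\rceil$, with $c_0$ a sufficiently large absolute constant. By a union bound, with probability at least $1-\beta$, every lag has error at most $\varepsilon$ and satisfies $\|\xi\|_2^2\le32M$.

Encode an integer $z$ by its sign and a terminated unary code, using $|z|+2$ bits. On the event above, each of a sensor's at most $q$ sequences takes at most $\sqrt{2M}\sqrt{32M}+6M=14M$ bits. Messages are padded or truncated to $14qM$ bits. Each sensor gathers at most $2q\ell\le2n/q+2qM$ samples.

Finally, choose $q=\lceil4/\delta\rceil\le5/\delta$. Then $2n/q\le S/2$. If $R\ge70M$, we also have $14qM\le\min\{S,C\}$, so both budgets are met. ∎

## Appendix B. Proof of Theorem 5

### B1. Preliminaries

Norms of functions are taken with respect to the standard Gaussian measure $\gamma$ on $\mathbb R^N$. Let $H_\alpha$ be the orthonormal Hermite polynomials, and let $F_d$ be the component of $F$ of total degree $d$. Define

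$$U_sf(x)=\mathbb Ef\big(sx+\sqrt{1-s^2}\,Z\big),\qquad \mathcal L=\Delta-x\cdot\nabla.$$

We use the following standard facts [17]:

- $U_sU_{s'}=U_{ss'}$ and $s\,\partial_sU_sf=-\mathcal LU_sf$.
- For smooth bounded functions with bounded derivatives, $-\mathbb E[F\mathcal LG]=\mathbb E\langle\nabla F,\nabla G\rangle$ and $\mathbb E|\nabla F|^2=\sum_dd\|F_d\|_2^2$.
- Nelson's hypercontractive inequality: $\|U_\theta f\|_p\le\|f\|_{1+\theta^2(p-1)}$ for $p>1$ and $0<\theta<1$.

If $f$ is bounded and $s<1$, then $U_sf$ is smooth with bounded derivatives of all orders, locally uniformly in $s$. This justifies the differentiations below.

The *view* of an algorithm consists of its internal randomness and the indices and values that it reads. On a standard Gaussian input, the unread coordinates remain independent standard Gaussians given the view.

The first lemma is the inequality of Schramm and Steif [13]. We include their argument, written in the Hermite basis.

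**Lemma 1.** *Suppose a randomized algorithm reads each coordinate of $X\sim\gamma$ with probability at most $\kappa$. Let $W$ be a square-integrable function of its view, and let $F(X)=\mathbb E[W\mid X]$. Then*

$$\|F_d\|_2^2\le d\kappa\,\mathbb EW^2\qquad(d\ge1).$$

*Proof.* Write $G=F_d=\sum_{|\alpha|=d}c_\alpha H_\alpha$. Let $\mathcal V$ be the view and $Q$ the set read. After the coordinates in $Q$ are fixed, every term whose support meets $Q$ has degree less than $d$ in the remaining coordinates. The other terms are unchanged, and the constant term is $\mathbb E[G\mid\mathcal V]$. Parseval's identity gives

$$\mathbb E[G^2\mid\mathcal V]\ge\mathbb E[G\mid\mathcal V]^2+\sum_{\mathrm{supp}\,\alpha\,\cap\,Q=\emptyset}c_\alpha^2.$$

Taking expectations,

$$\mathbb E\big[\mathbb E[G\mid\mathcal V]^2\big]\le\sum_\alpha c_\alpha^2\,\mathbb P\{\mathrm{supp}\,\alpha\cap Q\ne\emptyset\}\le d\kappa\|G\|_2^2.$$

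Now $\|G\|_2^2=\mathbb E[WG]=\mathbb E\big[W\,\mathbb E[G\mid\mathcal V]\big]$, and the Cauchy–Schwarz inequality completes the proof. ∎

### B2. Moment bound

**Lemma 2.** *Suppose a randomized algorithm reads each coordinate of a standard Gaussian input with probability at most $\delta$. Fix a coordinate $i$, and let $f(y)$ be the probability that the algorithm reads $i$ on input $y$. For every integer $k\ge1$ and $0<s<1$,*

$$\|U_sf\|_{2k}\le\frac{400\,k^4}{(1-s)^2}\,\delta.$$

*Proof.* Write

$$g=U_sf,\qquad m=\|g\|_{2k},\qquad \lambda(s)=m/\delta,\qquad F=g^k.$$

Then $0\le g\le1$, $\mathbb Eg\le\delta$ and $\|F\|_2^2=m^{2k}$. We may assume that $\lambda(s)\ge4$, since otherwise the claim is immediate.

*Step 1: estimating $F$ while reading little of $X$.* Set $\Lambda=2k^2/m$. Run a Poisson number of copies of the algorithm, with mean $\Lambda$. Copy $j$ uses its own internal randomness and the input $sX+\sqrt{1-s^2}\,Z^{(j)}$, where the $Z^{(j)}$ are independent standard Gaussian vectors.

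Together the copies form one randomized algorithm on $X$, which reads a coordinate when some copy requests it. Each copy has a standard Gaussian input. Thus each coordinate of $X$ is read with probability at most

$$\Lambda\delta=2k^2/\lambda. \tag{B.1}$$

Let $J$ be the number of copies that read $i$. Given $X$, it is Poisson with mean $\Lambda g(X)$. Put $W=(J)_k/\Lambda^k$, where $(J)_k=J(J-1)\cdots(J-k+1)$. Then $\mathbb E[W\mid X]=F(X)$.

The identity $(J)_k^2=\sum_{j=0}^k\binom kj^2j!\,(J)_{2k-j}$ and the bound $\binom kjj!\le k^j$ give

$$\mathbb E[W^2\mid X]=\sum_{j=0}^k\binom kj^2j!\,\Lambda^{-j}g^{2k-j}\le g^k\Big(g+\frac k\Lambda\Big)^k.$$

Since $k/\Lambda=m/(2k)$, Minkowski's inequality yields

$$\mathbb EW^2\le\Big(m+\frac m{2k}\Big)^{2k}\le e\,\|F\|_2^2. \tag{B.2}$$

*Step 2: $F$ has high degree.* Let $D=\sqrt\lambda/(5k)$. Using Lemma 1, (B.1), (B.2) and $\sum_{1\le d\le D}d\le D^2$, we obtain

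$$\sum_{1\le d\le D}\|F_d\|_2^2\le\frac{2ek^2D^2}\lambda\|F\|_2^2=\frac{2e}{25}\|F\|_2^2\le\frac14\|F\|_2^2.$$

For the constant term, the Cauchy–Schwarz inequality gives

$$F_0^2=(\mathbb Eg^k)^2\le\mathbb Eg\cdot\mathbb Eg^{2k-1}\le\delta m^{2k-1}=\frac{\|F\|_2^2}\lambda\le\frac14\|F\|_2^2.$$

At least half of $\|F\|_2^2$ therefore lies in degrees above $D$, so

$$\mathbb E|\nabla F|^2\ge\tfrac12D\,m^{2k}. \tag{B.3}$$

*Step 3: growth as the noise decreases.* Integration by parts gives, for every $s\in(0,1)$,

$$s\frac d{ds}m^{2k}=2k(2k-1)\,\mathbb E\big[g^{2k-2}|\nabla g|^2\big]=\frac{2(2k-1)}k\,\mathbb E|\nabla F|^2\ge2\,\mathbb E|\nabla F|^2.$$

In particular, $\lambda$ is nondecreasing. Hence $\lambda\ge4$ throughout $[s,1)$, and Steps 1 and 2 apply at every point of that interval. Combining the last display with (B.3) gives

$$\lambda'\ge\frac{D\lambda}{2k}=\frac{\lambda^{3/2}}{10k^2},\qquad\text{so}\qquad\big(\lambda^{-1/2}\big)'\le-\frac1{20k^2}.$$

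The function $\lambda^{-1/2}$ stays positive on $[s,1)$, because $m\le1$. Integrating gives $\lambda(s)^{-1/2}\ge(1-s)/(20k^2)$, which is the claim. ∎

### B3. Uniform bound over the coordinates

Let $f_i(y)$ be the probability of reading $i$ on input $y$. Put $s=\sqrt{\rho_0}$, $\theta=\rho/s$ and $g_i=U_sf_i$. Then $\theta^2\le\rho_0$ and $r_i=U_\theta g_i$. Set

$$p=\log(4n),\qquad p_1=1+\theta^2(p-1),\qquad \nu=\frac{p_1}{1-\theta^2}.$$

These exponents satisfy $1/p_1=1/p+(1-1/p)/\nu$. Hypercontractivity and Hölder's inequality therefore give

$$\mathbb Er_i^p\le\|g_i\|_{p_1}^p\le\|g_i\|_1\,\|g_i\|_\nu^{p-1}.$$

Apply Lemma 2 with $k=\lceil\nu/2\rceil\le\nu$. It gives $\|g_i\|_\nu\le K_0\delta$, where $K_0=400\nu^4/(1-s)^2\ge1$. Also $\sum_i\|g_i\|_1=\mathbb E|Q|\le n\delta$. Hence $\sum_i\mathbb Er_i^p\le n(K_0\delta)^p$, and Markov's inequality gives

$$\mathbb P\Big\{\max_ir_i(X)>eK_0\delta\Big\}\le ne^{-p}=\frac14.$$

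Finally,

$$\nu\le\frac{1+\rho^2\log(4n)/\rho_0}{1-\rho_0}.$$

Thus $eK_0\le c_5(1+\rho^2\log n)^4$, with $c_5$ depending only on $\rho_0$. This proves Theorem 5. ∎

## Appendix C. Proofs of Theorems 2 and 4

We work in the model (5). By averaging over the shared randomness, it suffices to treat deterministic schemes. Only finitely many coordinates of $X$ and $Y$ can be read, so we regard both as vectors in some $\mathbb R^N$. We may assume that no sensor reads a sample twice.

Write $\mathrm{KL}$ for relative entropy. For any event $E$, data processing gives $\mathrm{KL}(P'\|P)\ge P'(E)\log(1/P(E))-\log2$. Consequently,

$$P'(E)\ge\tfrac12\quad\Longrightarrow\quad P(E)\ge\tfrac14e^{-2\,\mathrm{KL}(P'\|P)}. \tag{C.1}$$

### C1. The transmission constraint

We use the stronger setting of Theorem 4. The message $\mu(X)$ is an arbitrary function with at most $2^C$ values. Sensor $B$ receives it, gathers at most $S$ samples, and outputs $\tilde\tau$.

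For each possible message $z$, consider the procedure that $B$ follows when given $z$, whether or not $z=\mu(X)$. Regard it as a randomized algorithm on $Y$ with internal randomness $\tau$: to obtain $u^B[j]$, it reads $Y_{j-\tau}$. Let $Q$ be the set of coordinates read, and put

$$r_i^z(x)=\mathbb P\{i\in Q\mid X=x\},\qquad h^z(x)=\mathbb P\{\tilde\tau=\tau\mid X=x\}.$$

The record $u^B$ is independent of $\tau$. With $z$ fixed, the output and the set $Q_B$ of sampling times are therefore independent of $\tau$ as well. It follows that

$$\mathbb Eh^z(X)\le1/n,\qquad \mathbb P\{i\in Q\}=\mathbb P\{i+\tau\in Q_B\}\le\delta.$$

If the schedule is fixed or $S\ge n$, then $r_i^z(x)\le\delta$ for all $x$, and we set $K=1$. Otherwise $|Q|\le S=n\delta$, so Theorem 5 applies, and we set $K=c_5(1+\rho^2\log n)^4$. Markov's inequality gives $\mathbb P\{h^z(X)>1/2\}\le2/n\le1/4$. In either case, the set

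$$G_z=\Big\{x:\ h^z(x)\le\tfrac12,\ \ \max_ir_i^z(x)\le K\delta\Big\}$$

has Gaussian measure at least $1/2$.

For such a set, the Gaussian isoperimetric inequality [17] gives $\mathbb P\{\mathrm{dist}(X,G_z)\ge u\}\le\frac12e^{-u^2/2}$ for $u>0$. Take $u^2=2C$ and sum over the messages. With probability at least $1/2$, the vector $X$ is at distance less than $\sqrt{2C}$ from every $G_z$.

Fix such a vector $x$ and let $z=\mu(x)$. Choose $x'\in G_z$ with $\|x-x'\|_2^2\le2C$. Let $P_x$ and $P_{x'}$ be the laws of the view, including $\tau$, when the procedure for $z$ is run with $X=x$ and with $X=x'$.

Under $P_x$, a newly read coordinate $i$ has law $\mathcal N(\rho x_i,\sigma^2)$ given the past, and likewise for $x'$. The chain rule gives

$$\mathrm{KL}(P_{x'}\|P_x)=\frac{\rho^2}{2\sigma^2}\sum_ir_i^z(x')(x_i-x_i')^2\le\frac{\rho^2K\delta C}{\sigma^2}.$$

This direction of the divergence involves the reading probabilities only at $x'$, where they are controlled.

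The procedure fails with probability at least $1/2$ under $P_{x'}$. Applying (C.1) and averaging over $x$, we conclude that

$$\mathbb P\{\tilde\tau\ne\tau\}\ge\tfrac18\exp\big(-2\rho^2K\delta C/\sigma^2\big). \tag{C.2}$$

This proves the last assertion of Theorem 4.

### C2. The gathering constraint

Now suppose that $A$ gathers a set $Q_A$ of at most $S$ samples. Let $P$ be the joint law of $\tau$ and the samples gathered by both sensors. Let $P_0$ be the corresponding law when $Y$ is independent of $X$.

Expose $\tau$, then $A$'s samples, and then $B$'s samples in order. The first two have the same joint law under $P$ and $P_0$. A new sample $Y_i$ is standard Gaussian under $P_0$. Under $P$, it has law $\mathcal N(\rho X_i,\sigma^2)$ if $i\in Q_A$, and is standard Gaussian otherwise. Moreover,

$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(\rho x,\sigma^2)\big)\le\frac{\rho^2(1+x^2)}{2\sigma^2}.$$

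Under $P_0$, the delay is independent of the pair of records. Given the records, each $i\in Q_A$ is therefore read by $B$ with probability at most $\delta$. Each new sample of $A$ is standard Gaussian given its past, so $\mathbb E\sum_{i\in Q_A}(1+X_i^2)\le2S$. The chain rule gives

$$\mathrm{KL}(P_0\|P)\le\rho^2\delta S/\sigma^2.$$

The scheme fails with probability at least $1-1/n$ under $P_0$. By (C.1),

$$\mathbb P\{\tilde\tau\ne\tau\}\ge\tfrac14\exp\big(-2\rho^2\delta S/\sigma^2\big).$$

Together with (C.2) and $K\ge1$, this gives

$$\mathbb P\{\tilde\tau\ne\tau\}\ge\tfrac18\exp\big(-2\rho^2KR/\sigma^2\big). \tag{C.3}$$

Since $\sigma^2\ge1-\rho_0^2$, Theorem 4 follows. ∎

### C3. Fixed schedules

Take $\rho=3\varepsilon$, so that $\sigma^2\ge3/4$. As in Section 3, an $(\varepsilon,\beta)$-accurate scheme finds $\tau$ with probability at least $1-\beta$. For a fixed schedule, (C.3) holds with $K=1$. It gives

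$$R\ge c\,\varepsilon^{-2}\log(1/\beta) \tag{C.4}$$

for an absolute constant $c>0$.

It remains to obtain the term $\log n$. The sets $Q_A$ and $Q_B$ are now deterministic. Give the central node $A$'s message $\mu$ and all of $B$'s samples. Neither marginal law depends on $\tau$. Using their product as a reference measure,

$$I\big(\tau;\mu,u^B[Q_B]\big)\le\frac1n\sum_{t\in T}I(\mu;Y_{Q_B-t}). \tag{C.5}$$

We bound the right side in two ways.

First, the channel $x\mapsto\rho x+\sigma Z$ contracts relative entropy to the standard Gaussian by the factor $\rho^2$, in every dimension [17]. Apply this conditionally on $\mu$, and then use the independence of the coordinates of $X$. For every index set $J$,

$$I(\mu;Y_J)\le\rho^2I(\mu;X_J)\le\rho^2\sum_{i\in J}I(\mu;X_i\mid X_{<i}).$$

Each $i$ lies in $Q_B-t$ for at most a fraction $\delta$ of the lags. The right side of (C.5) is thus at most $\rho^2\delta I(\mu;X)\le\rho^2\delta C$.

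Second, $\mu$ is a function of $X_{Q_A}$, so

$$I(\mu;Y_{Q_B-t})\le\tfrac12\log(1/\sigma^2)\,|Q_A\cap(Q_B-t)|.$$

The average of this bound over $t$ is at most $\rho^2\delta S/(2\sigma^2)\le\rho^2\delta S$.

The mutual information in (C.5) is therefore at most $\rho^2R$. By Fano's inequality, it is at least $(1-\beta)\log n-\log2\ge\frac12\log n$. Hence $R\ge(\log n)/(18\varepsilon^2)$. Together with (C.4), this proves Theorem 2. ∎

## References

[1] K. Wapenaar, D. Draganov, R. Snieder, X. Campman, A. Verdel, Tutorial on seismic interferometry: part 1—Basic principles and applications, *Geophysics* 75 (2010) 75A195–75A209.

[2] J. Jayne, M.B. Wakin, R. Snieder, Green's function estimation by seismic interferometry from limited frequency samples, *Signal Process.* 205 (2023) 108863.

[3] A. Eftekhari, J. Romberg, M.B. Wakin, Matched filtering from limited frequency samples, *IEEE Trans. Inf. Theory* 59 (2013) 3475–3496.

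[4] P. Pal, P.P. Vaidyanathan, Nested arrays: a novel approach to array processing with enhanced degrees of freedom, *IEEE Trans. Signal Process.* 58 (2010) 4167–4181.

[5] D. Romero, R. López-Valcarce, G. Leus, Compression limits for random vectors with linearly parameterized second-order statistics, arXiv:1311.0737.

[6] E. Boyle, I. Dinur, N. Gilboa, Y. Ishai, N. Keller, O. Klein, Locality-preserving hashing for shifts with connections to cryptography, *Proc. ITCS*, 2022, arXiv:2201.03041.

[7] J.M. Pollard, Monte Carlo methods for index computation (mod $p$), *Math. Comp.* 32 (1978) 918–924.

[8] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, Communication complexity of estimating correlations, *Proc. STOC*, 2019.

[9] A. Weiss, Y. Kochman, G.W. Wornell, Extremum encoding for joint baseband signal compression and time-delay estimation for distributed systems, arXiv:2412.18334.

[10] A. Andoni, H. Hassanieh, P. Indyk, D. Katabi, Shift finding in sub-linear time, *Proc. SODA*, 2013.

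[11] H. Corrigan-Gibbs, D. Kogan, The discrete-logarithm problem with preprocessing, *Proc. EUROCRYPT*, 2018.

[12] I. Dinur, N. Keller, A. Marmor, Non-adaptive cryptanalytic time-space lower bounds via a Shearer-like inequality for permutations, arXiv:2505.00894.

[13] O. Schramm, J.E. Steif, Quantitative noise sensitivity and exceptional times for percolation, *Ann. of Math.* 171 (2010) 619–672.

[14] K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inf. Theory* 32 (1986) 445–446.

[15] G.D. Bensen et al., Processing seismic ambient noise data to obtain reliable broad-band surface wave dispersion measurements, *Geophys. J. Int.* 169 (2007) 1239–1260.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
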